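# A Short Proof of the Convergence Bound for Randomized Ordered Subsets With Relaxed Momentum

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ordered subsets (OS) methods with momentum are fast in X-ray computed tomography (CT), but they can accumulate gradient errors. Kim, Ramani, and Fessler stabilized them with diminishing step sizes and bounded the expected error in the cost. This paper gives a short, self-contained proof of that bound in its original setting: a convex cost with a diagonal quadratic majorizer, a nonnegativity constraint, independently sampled subsets with bounded gradient variance, and deterministic step sizes satisfying the original conditions. The proof consists of one telescoping sum and one covariance estimate. It gives a smaller noise term, and it does not require the step size denominators to exceed the majorizer strictly, so it also covers momentum without relaxation.**

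***Index Terms*—Computed tomography (CT), convergence analysis, dual averaging, momentum, ordered subsets, relaxation, stochastic gradient.**

## I. Introduction

Statistical image reconstruction in X-ray CT requires minimizing a convex cost whose gradient is expensive to evaluate. OS methods with separable quadratic surrogates (SQS) [2] reduce this expense by using only part of the data in each update. Kim, Ramani, and Fessler [1] combined OS-SQS with Nesterov's momentum [3], and controlled the resulting errors by relaxing the step sizes. Their main theoretical result, [1, Lemma 2], bounds the expected error in the cost when the subsets are drawn at random.

The proof in [1] follows Devolder [4]. It builds an estimate function from sampled cost values and gradients and bounds it from both sides, at the price of four random error sums. The two bounds themselves are left as generalizations of arguments in [3] and [4]. Dvurechensky and Gasnikov [5] write out a proof of this kind for a related method.

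Many neighboring algorithms have been analyzed as well. Tseng [6] and Allen-Zhu and Orecchia [7] give concise proofs for exact gradients. Lan [8], Xiao [9], and Cohen, Diakonikolas, and Orecchia [10] allow stochastic gradients, but replace the projected gradient step of [1] by an averaging step. Reductions to online learning [11], [12] lead to other averaged methods. The closest stochastic analysis to ours is [10, Sec. 3], which uses a fixed regularizer and so does not include the relaxation of [1].

Here we prove [1, Lemma 2] directly, under its own assumptions (Sections II and III) and with a smaller noise term. The saving comes from the order of the steps. We exchange the exact gradient for the subset gradient once, before using any optimality property of the updates. What remains telescopes for arbitrary gradient vectors, and the expected price of the exchange is a single covariance. The individual inequalities are known, and Section IV-B credits them. The complete proof is Appendix A, which relies on no cited result.

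Section II states the problem, and Section III reviews the algorithm and its known bound. Section IV presents the result, compares its proof with earlier ones, and derives explicit rates. Section V concludes.

## II. Problem

Let $\mathcal X=\mathbb R_+^N$, and let $\Psi$ be a convex differentiable function with a minimizer

$$\hat x\in\arg\min_{x\in\mathcal X}\Psi(x).\tag{1}$$

Write $\|x\|_G^2\triangleq x^\top Gx$. As in [1], we assume that a diagonal matrix $D\succ0$ satisfies

$$\Psi(x)\le\Psi(z)+\nabla\Psi(z)^\top(x-z)+\tfrac12\|x-z\|_D^2\tag{2}$$

for all $x,z\in\mathcal X$. SQS methods supply such a matrix for the penalized weighted least squares costs used in CT. The projection onto $\mathcal X$ is the element-wise clipping $[b]_+\triangleq\max(b,0)$.

## III. OS-SQS Methods With Relaxed Momentum

### A. Stochastic Gradients

OS methods split the cost into differentiable terms, $\Psi=\sum_{m=0}^{M-1}\Psi_m$. At subiteration $k$ they evaluate $g_k\triangleq M\nabla\Psi_{S_k}(z_k)$ at the current point $z_k$, where $S_0,S_1,\ldots$ are independent and uniform on $\{0,\ldots,M-1\}$. Let $\mathbb E_k$ denote expectation given $S_0,\ldots,S_{k-1}$. We use only the properties

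$$\mathbb E_k[g_k]=\nabla\Psi(z_k),\qquad \mathbb E_k\big[(g_{k,j}-\nabla_j\Psi(z_k))^2\big]\le\sigma_j^2\tag{3}$$

for all $k$ and $j$, where $\sigma\triangleq\{\sigma_j\}$ is a fixed nonnegative vector. The first property follows from the sampling rule. The second is an assumption, which [1] ensures by bounding the variance on a bounded set that is assumed to contain the iterates. Each iterate takes finitely many values, so all expectations below are finite.

### B. The Algorithm (OS-mom3)

Table I restates [1, Table V], with $x_k$ in place of $x^{(k/M)}$. Its parameters are diagonal matrices $\Gamma_k=\operatorname{diag}\{\gamma_{k,j}\}$ and weights $t_k\ge0$ with $t_0>0$, all deterministic. (The independence of the draws, the determinism of the parameters, and the sign of the weights are implicit in [1].) Define

$$T_k\triangleq\sum_{l=0}^kt_l,\qquad T_{-1}\triangleq0,\qquad\Gamma_{-1}\triangleq\Gamma_0 .$$

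We require, for all $k\ge0$,

$$D\preceq\Gamma_{k-1}\preceq\Gamma_k,\qquad t_k^2\,\Gamma_k\preceq T_k\,\Gamma_{k-1}.\tag{4}$$

For $k=0$, the last condition says that $t_0\le1$. These are the conditions of [1], except that [1] also requires $\Gamma_0\succ D$.

**TABLE I. Stochastic OS-SQS With Relaxed Momentum [1]**

| Line | Operation |
|---|---|
| 1 | Start from $x_0=v_0\in\mathcal X$. |
| 2 | For $k=0,1,\ldots$, perform lines 3–6. |
| 3 | $z_k=(T_{k-1}x_k+t_kv_k)/T_k$ |
| 4 | $g_k=M\nabla\Psi_{S_k}(z_k)$ |
| 5 | $x_{k+1}=\big[z_k-\Gamma_k^{-1}g_k\big]_+$ |
| 6 | $v_{k+1}=\big[x_0-\Gamma_k^{-1}\sum_{l=0}^kt_lg_l\big]_+$ |

The points $x_k$, $v_k$, and $z_k$ all lie in $\mathcal X$.

### C. The Known Bound

In this notation, [1, Lemma 2] asserts that if $\Gamma_0\succ D$, then for all $k\ge0$,

$$\mathbb E\big[\Psi(x_{k+1})-\Psi(\hat x)\big]\le\frac1{T_k}\left[\frac{\|x_0-\hat x\|_{\Gamma_k}^2}{2}+\sum_{l=0}^kT_l\,\|\sigma\|^2_{(\Gamma_l-D)^{-1}}\right].\tag{5}$$

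## IV. Convergence Analysis

### A. Main Result

*Theorem 1:* Let $\Psi$ be convex and differentiable, and assume (1)–(4). For all $k\ge0$, the iterates of Table I satisfy

$$\mathbb E\big[\Psi(x_{k+1})-\Psi(\hat x)\big]\le\frac1{T_k}\left[\frac{\|x_0-\hat x\|_{\Gamma_k}^2}{2}+\sum_{l=0}^kT_l\,\|\sigma\|^2_{\Gamma_l^{-1}}\right].\tag{6}$$

In particular, (5) holds whenever $\Gamma_0\succ D$.

*Proof:* Appendix A contains the whole argument. ∎

The proof has three steps.

1. Convexity and (2) bound the change in the weighted error by a quadratic evaluated at $x_{k+1}$, plus one noise term.
2. Line 5 of Table I minimizes exactly this quadratic. Its minimum is at most the increase of a potential minimized by line 6, so these contributions telescope.
3. The mean of the noise term is a covariance between $g_k$ and $x_{k+1}$. It is bounded by observing that clipping does not increase variance.

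### B. Relation to Earlier Proofs

The inequality that opens Step 1 is standard [6], [8]. The comparison point in Step 2 is Nesterov's device [3], used also in [6] and [7]. The potential is that of dual averaging [13], [9], and it differs from the estimate function of [1] by a random additive constant. That constant carries all the sampled cost values, so omitting it removes them from the analysis.

Step 3 controls the noise through the Lipschitz continuity of an update. This idea appears in [14] for projected gradient steps. It appears in [10, Lemma 3.7] for dual averaging, where the analysis also has only one noise sum.

In [10], the noise term involves the dual averaging iterate. Ours involves $x_{k+1}$. This choice suits Table I because $x_{k+1}$ minimizes the surrogate built from $g_k$, and generally not the one built from $\nabla\Psi(z_k)$. Once the gradients have been exchanged at $x_{k+1}$, passing to the comparison point creates no further error, even though that point depends on $g_k$.

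Table II compares the arguments, using the numbering in the arXiv versions of [5] and [10].

**TABLE II. Structure of the Stochastic Convergence Proofs**

| | [1] | [5] | [10, Sec. 3] | Appendix A |
|---|---|---|---|---|
| Analyzes Table I | yes | no | no | yes |
| Allows growing denominators | yes | yes | no | yes |
| Cost values in the auxiliary function | sampled | sampled | exact | none |
| Random error sums | 4 | 4 | 1 | 1 |
| Separate estimate for the first step | proof deferred | yes | yes | no |
| Main intermediate results | Lemma 3, deferred to [3], [4] | Lemmas 3.1, 3.2, Th. 3.1 | Lemma 3.2, Prop. 3.3, Th. 3.4 | clipping inequality (12) |

References [5] and [10] allow general norms, and [5] also allows composite costs and biased oracles, which accounts for part of their length. For exact gradients and constant $\Gamma_k$, our argument is essentially the classical one of [3] and [6]. The simplification we claim concerns the stochastic, relaxed bound (5).

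### C. Rates for Specific Choices of $\Gamma_k$ and $t_k$

Following [1], fix $c\in[0,2]$ and a diagonal matrix $\Lambda\succeq0$, and take

$$\Gamma_k=D+(k+2)^c\Lambda,\qquad k\ge0.\tag{7}$$

Let $\alpha_k\triangleq\max_j\gamma_{k,j}/\gamma_{k-1,j}$, so that $\alpha_0=1$, and let $t_k$ be the positive root of

$$\alpha_kt_k^2=T_{k-1}+t_k.\tag{8}$$

This is the rule [1, eq. (18)]. It satisfies (4), because $t_k^2\Gamma_k\preceq\alpha_kt_k^2\Gamma_{k-1}=T_k\Gamma_{k-1}$. With $\beta_k\triangleq\max_{0\le l\le k}\sqrt{\alpha_l}$, Appendix B shows that $\beta_k\le3/2$ and

$$\frac{(k+1)(k+2)}{4\beta_k}\le T_k\le\frac{(k+1)(k+2)}2.\tag{9}$$

*Corollary 1:* Under the assumptions of Theorem 1, the choices (7) and (8) with $c\in[0,2]$ and $\Lambda\succ0$ give

$$\begin{aligned}\mathbb E\big[\Psi(x_{k+1})-\Psi(\hat x)\big]\le\frac{2\beta_k}{(k+1)(k+2)}\Big[&\|x_0-\hat x\|_D^2+(k+2)^c\|x_0-\hat x\|_\Lambda^2\\&+\frac{(k+3)^{3-c}}{3-c}\|\sigma\|^2_{\Lambda^{-1}}\Big].\end{aligned}\tag{10}$$

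*Proof:* Insert (9) and $\Gamma_l^{-1}\preceq(l+2)^{-c}\Lambda^{-1}$ into (6), and use

$$\sum_{l=0}^k(l+2)^{2-c}\le\int_0^{k+3}s^{2-c}\,ds=\frac{(k+3)^{3-c}}{3-c}.\qquad∎$$

This recovers [1, Corollary 2], including the rate $O(1/\sqrt k)$ for $c=3/2$. Unlike (5), Theorem 1 also applies when $\Lambda=0$. That case is the unrelaxed method OS-mom2 of [1] with randomly drawn subsets.

*Corollary 2:* Under the assumptions of Theorem 1, the choices $\Gamma_k=D$ and (8) give

$$\mathbb E\big[\Psi(x_{k+1})-\Psi(\hat x)\big]\le\frac{2\|x_0-\hat x\|_D^2}{(k+1)(k+2)}+\frac{2(k+3)}3\|\sigma\|^2_{D^{-1}}.\tag{11}$$

*Proof:* Here $\beta_k=1$. Combine (6) and (9) with $\sum_{l=0}^k(l+1)(l+2)=(k+1)(k+2)(k+3)/3$. ∎

For $M=1$ we may take $\sigma=0$, and (11) is the usual $O(1/k^2)$ bound. For $\sigma\ne0$ its last term grows linearly in $k$, as in [1, eq. (16)], but it has no explicit dependence on the diameter of a set containing the iterates.

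## V. Conclusion and Discussion

We proved the convergence bound of [1] for randomized OS-SQS with relaxed momentum using one telescoping sum and one covariance estimate. Under assumptions (1)–(4), the proof replaces $(\Gamma_l-D)^{-1}$ by $\Gamma_l^{-1}$ in the noise term, and it treats the relaxed, unrelaxed, and one-subset methods together.

Randomness enters only in the last step. Inequality (15) below therefore holds for every subset order, including the bit-reversal order recommended in [1]. A convergence rate for such a deterministic order would require a different estimate of the noise sum in (15), which we do not provide.

## Appendix A
## Proof of Theorem 1

For real $b$ and $w\ge0$, we have $(w-b)^2\ge([b]_+-b)^2+(w-[b]_+)^2$. This is an equality if $b\ge0$, and it reduces to $-2wb\ge0$ otherwise. Hence any quadratic $q(w)=\frac12\|w-b\|_G^2+\text{const}$ with diagonal $G\succ0$ satisfies

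$$q(w)\ge q([b]_+)+\tfrac12\|w-[b]_+\|_G^2\qquad\text{for all }w\in\mathcal X.\tag{12}$$

*Step 1: Exchange of gradients.* Let $\Delta_k\triangleq\Psi(x_k)-\Psi(\hat x)$. By (2), $D\preceq\Gamma_k$, and convexity, every $w\in\mathcal X$ satisfies

$$\Psi(x_{k+1})-\Psi(w)\le\nabla\Psi(z_k)^\top(x_{k+1}-w)+\tfrac12\|x_{k+1}-z_k\|_{\Gamma_k}^2 .$$

Add the cases $w=x_k$ and $w=\hat x$ with weights $T_{k-1}$ and $t_k$. This gives

$$T_k\Delta_{k+1}-T_{k-1}\Delta_k\le q_k(x_{k+1})+\varepsilon_k,\tag{13}$$

where

$$\begin{aligned}q_k(y)&\triangleq g_k^\top(T_ky-T_{k-1}x_k-t_k\hat x)+\tfrac{T_k}2\|y-z_k\|_{\Gamma_k}^2,\\ \varepsilon_k&\triangleq(\nabla\Psi(z_k)-g_k)^\top(T_kx_{k+1}-T_{k-1}x_k-t_k\hat x).\end{aligned}$$

*Step 2: Telescoping.* Define

$$h_k(w)\triangleq\tfrac12\|w-x_0\|_{\Gamma_{k-1}}^2+\sum_{l=0}^{k-1}t_l\,g_l^\top(w-\hat x).$$

Completing the square shows that (12) applies to $q_k$ with $[b]_+=x_{k+1}$, and to $h_k$ with $[b]_+=v_k$ and $G=\Gamma_{k-1}$. The point $y=(T_{k-1}x_k+t_kv_{k+1})/T_k$ lies in $\mathcal X$, and $y-z_k=(t_k/T_k)(v_{k+1}-v_k)$. Therefore

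$$\begin{aligned}q_k(x_{k+1})\le q_k(y)&=t_kg_k^\top(v_{k+1}-\hat x)+\frac{t_k^2}{2T_k}\|v_{k+1}-v_k\|_{\Gamma_k}^2\\&\le t_kg_k^\top(v_{k+1}-\hat x)+\tfrac12\|v_{k+1}-v_k\|_{\Gamma_{k-1}}^2&&\text{by (4)}\\&\le t_kg_k^\top(v_{k+1}-\hat x)+h_k(v_{k+1})-h_k(v_k)&&\text{by (12)}\\&\le h_{k+1}(v_{k+1})-h_k(v_k)&&\text{since }\Gamma_{k-1}\preceq\Gamma_k.\end{aligned}\tag{14}$$

Insert (14) into (13) and sum over the indices $0,\ldots,k$. Since $T_{-1}=0$, $h_0(v_0)=0$, and $h_{k+1}(v_{k+1})\le h_{k+1}(\hat x)$, we obtain

$$T_k\Delta_{k+1}\le\tfrac12\|x_0-\hat x\|_{\Gamma_k}^2+\sum_{l=0}^k\varepsilon_l.\tag{15}$$

*Step 3: Covariance.* Condition on $S_0,\ldots,S_{k-1}$, which fixes $x_k$ and $z_k$. Then $x_{k+1,j}=[z_{k,j}-g_{k,j}/\gamma_{k,j}]_+$ differs from the constant $[z_{k,j}-\nabla_j\Psi(z_k)/\gamma_{k,j}]_+$ by at most $|g_{k,j}-\nabla_j\Psi(z_k)|/\gamma_{k,j}$. Its conditional variance is thus at most $\sigma_j^2/\gamma_{k,j}^2$. By (3) and the Cauchy–Schwarz inequality,

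$$\mathbb E_k[\varepsilon_k]=-T_k\sum_j\operatorname{Cov}_k(g_{k,j},\,x_{k+1,j})\le T_k\sum_j\frac{\sigma_j^2}{\gamma_{k,j}}=T_k\|\sigma\|_{\Gamma_k^{-1}}^2 .$$

Taking expectations in (15) and dividing by $T_k$ proves (6). If $\Gamma_0\succ D$, then $\Gamma_l^{-1}\preceq(\Gamma_l-D)^{-1}$ for every $l$, and (5) follows. ∎

## Appendix B
## Growth of the Coefficients $t_k$

This appendix is needed only for the two corollaries.

*Lemma 1:* For the choices (7) and (8) with $c\in[0,2]$ and $\Lambda\succeq0$, we have $\beta_k\le3/2$ and

$$\frac{l+1}{2\beta_k}\le t_l\le l+1,\qquad 0\le l\le k.$$

Consequently, (9) holds.

*Proof:* We have $\alpha_0=1$, and (7) gives $1\le\sqrt{\alpha_l}\le(l+2)/(l+1)$ for $l\ge1$. Hence $\beta_k\le3/2$, and $\alpha_l\le\beta_k(l+2)/(l+1)$ for $0\le l\le k$.

We argue by induction on $l$. The bounds for the indices below $l$ give

$$\frac{l(l+1)}{4\beta_k}\le T_{l-1}\le\frac{l(l+1)}2,$$

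which holds trivially for $l=0$. The polynomial $f(t)=\alpha_lt^2-t-T_{l-1}$ is negative on $(0,t_l)$ and positive on $(t_l,\infty)$. The two bounds on $t_l$ now follow from

$$f\!\left(\frac{l+1}{2\beta_k}\right)\le\frac{(l+1)(l+2)-2(l+1)-l(l+1)}{4\beta_k}=0,\qquad f(l+1)\ge\frac{l(l+1)}2\ge0 .$$

Summing these bounds over $l=0,\ldots,k$ gives (9). ∎
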